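# Sharp confidence constants for stepsize rules in block stochastic mirror descent

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how many iterations randomized block stochastic mirror descent needs before, with probability $1-\rho$, its Bregman error stays below $\epsilon$ forever. The objective is strongly convex, the distance generating functions are smooth and strongly convex, and only second moments of the stochastic subgradients are bounded. For their self-tuned stepsizes, Majlesinasab, Yousefian and Pourhabib proved that $3T_0$ iterations suffice, where $T_0$ is an explicit multiple of $1/(\epsilon\rho)$. We determine how far the factor 3 can be lowered, in the worst case over problems of all dimensions and in the upper limit as $\epsilon\to0$ and then $\rho\to0$. Stepsizes may not depend on $\epsilon$, on $\rho$, or on the current block and sample. We show that (i) the exact factor of the self-tuned rule is $2$; (ii) the minimum over deterministic sequences is $27/16$; (iii) the infimum over random sequences independent of the data is $27/64$; and (iv) the infimum over randomized rules that also use past subgradients is $1/16$. The last two values are approached by multiplying the stepsizes by truncated Pareto variables.

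## I. Introduction

Consider the problem

$$\min_{\beta\in\mathscr B}\ F(\beta):=\mathsf E[f(\beta,\xi)],\qquad \mathscr B=\mathscr B_1\times\dots\times\mathscr B_l, \tag{SO}$$

where $F$ is strongly convex. Stochastic mirror descent (SMD) [2] and its randomized block variant (RBSMD) [3] are standard methods for (SO). Extending [4], Majlesinasab, Yousefian and Pourhabib [1] designed self-tuned stepsizes that minimize an upper bound on the mean error of RBSMD. They also gave a guarantee for the whole trajectory [1, Prop. 1(d)]: with probability $1-\rho$, every iterate after time $3T_0$ has error at most $\epsilon$. Here $T_0$, defined in (1) below, is proportional to $1/(\epsilon\rho)$. We ask how much this guarantee can be improved by a better analysis or by better stepsizes.

For sample means, such guarantees go back to Hájek and Rényi [5], whose inequality has the constant 2. Hjort and Fenstad [6] found limit laws for the last time an estimator misses its target, under a fixed distribution. Under moment assumptions alone, stochastic gradient descent is known to need a number of iterations polynomial in $1/\rho$ [7] (see also [8]). Truncating the current subgradient gives logarithmic dependence at a fixed horizon [9], but changes the method. Sharp results on stepsize design concern other criteria, such as the expected objective gap at a known horizon [10] or failure exponents under light-tailed noise [11]. Lower bounds on the mean error for all infinite stepsize sequences appear in [12], and random stepsizes are used for acceleration in [13]. We know of no earlier determination of the optimal constant for the criterion of [1].

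We call the asymptotic worst-case multiple of $T_0$ the *confidence constant* of a rule; see (2). Throughout, a rule does not know $\epsilon$ or $\rho$, and it fixes each stepsize before the current block and sample are drawn. Our contributions are as follows.

*(1) Deterministic stepsizes:* The confidence constant of the self-tuned rule is exactly 2. Multiplying that rule by $3/4$ gives $27/16$, and no deterministic sequence does better.

*(2) Random stepsizes:* Randomization that ignores the data lowers the infimum by a factor of exactly four, to $27/64$. The reason is that progress depends on the mean of a stepsize, whereas exposure to a rare large sample depends on its weak $L^2$ norm. A Pareto law makes the mean twice this norm.

*(3) A limit for all rules:* With randomization and feedback from past subgradients, the infimum is $1/16$. The lower bound holds already for quadratic objectives with additive i.i.d. noise in dimension $6l$. Thus the guarantee of [1] can be improved asymptotically by any factor below 48, and by none above 48.

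The upper bounds use truncation and the single-large-jump principle, as in [14]. Rare large noise outcomes, and auxiliary coordinates that identify the current phase, are also used in the last-iterate lower bounds of [15], [16].

Section II presents the setting, the upper and lower bounds, and the main theorem. Section III concludes, and two lemmas are proved in the Appendix.

**Notation.** The $i$th block of $\beta$ is $\beta^i\in\mathbb R^{n_i}$. It carries a norm $\|\cdot\|_i$ with dual $\|\cdot\|_{*i}$, and $\|\beta\|^2=\sum_i\|\beta^i\|_i^2$. The Euclidean norm is $|\cdot|$. The letter $K$ denotes constants that may change from line to line. For a random variable $Z\ge0$, put
$$\|Z\|_w^2=\sup_{\lambda>0}\lambda^2\,\mathsf P(Z>\lambda).$$
If $Z$ is constant, then $\|Z\|_w=Z$. In general, $\mathsf EZ\le\int_0^\infty\min\{1,\|Z\|_w^2/\lambda^2\}\,d\lambda=2\|Z\|_w$.

## II. Confidence constants of randomized block SMD

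Fix $l\ge1$, probabilities $p_i>0$ with $p_1=\min_ip_i$, and constants $\mu_F>0$, $C_i>0$ and $0<\mu_i\le\mathfrak L$. An *instance* is a problem (SO) of any dimension, together with norms, distance generating functions $\omega_i$, a starting point $\beta_0\in\mathscr B$ and a subgradient selection, that satisfies the following assumption.

**Assumption 1.** The sets $\mathscr B_i$ are compact and convex. Each $\omega_i$ is continuously differentiable, and $D_i(x,y)=\omega_i(y)-\omega_i(x)-\langle\nabla\omega_i(x),y-x\rangle$ satisfies
$$\tfrac{\mu_i}2\|x-y\|_i^2\le D_i(x,y)\le\tfrac{\mathfrak L}2\|x-y\|_i^2\qquad\text{on }\mathscr B_i.$$
Each $f(\cdot,\xi)$ is convex on $\mathscr B$, and $F$ is $\mu_F$-strongly convex. The measurable selection $\tilde g(\beta,\xi)\in\partial f(\beta,\xi)$ satisfies $\mathsf E\|\tilde g^i(\beta,\xi)\|_{*i}^2\le C_i^2$ for all $i$ and all $\beta\in\mathscr B$.

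At iteration $k$, the method draws a block $i_k$ with law $(p_i)$ and a sample $\xi_k$, independently of each other and of the past. With $\tilde g_k=\tilde g(\beta_k,\xi_k)$, it changes only block $i=i_k$:
$$\beta_{k+1}^i=\arg\min_{x\in\mathscr B_i}\big\{\eta_k\langle\tilde g_k^i,x\rangle+D_i(\beta_k^i,x)\big\}.$$
As in [1], the error is $\mathcal L_k=\sum_ip_i^{-1}D_i(\beta_k^i,\beta^{*i})$, where $\beta^*$ solves (SO).

A *rule* chooses $\eta_k>0$ as a measurable function of the fixed constants, an independent random seed, the sets, norms and functions $\omega_i$, the point $\beta_0$, and $(i_j,\tilde g_j)_{j<k}$. It is *open-loop* if it uses only the fixed constants and the seed. It is *deterministic* if it uses only the fixed constants.

Let $T(\epsilon,\rho)$ be the least $t$ such that $\mathsf P(\mathcal L_j\le\epsilon\text{ for all }j\ge t)\ge1-\rho$ on every instance. Put
$$c=\frac{p_1\mu_F}{\mathfrak L},\qquad G=\sum_{i=1}^l\frac{C_i^2}{\mu_i},\qquad T_0=\frac{G}{2c^2\epsilon\rho}. \tag{1}$$
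The *confidence constant* of the rule is
$$\Lambda=\limsup_{\rho\to0}\ \limsup_{\epsilon\to0}\ \frac{T(\epsilon,\rho)}{T_0}. \tag{2}$$

The self-tuned rule of [1] is $\eta_{k+1}^*=\eta_k^*(1-c\eta_k^*)$ with $0<c\eta_0^*\le1/2$. We use the normalized quantities
$$h_k=c\eta_k,\qquad \gamma_k=c\eta_k^*,\qquad V_k=2c^2\mathcal L_k/G.$$
Since $1/\gamma_{k+1}-1/\gamma_k=1/(1-\gamma_k)$, we have $k\gamma_k\le1$ and $k\gamma_k\to1$. Also $\sum_{j\ge k}\gamma_j^2=\gamma_k$. Finally, let
$$Q(r)=\limsup_{t\to\infty}\ \sup_{\text{instances}}\ \mathsf P\Big(\sup_{j\ge t}V_j>r/t\Big).$$

**Lemma 1.** *For every rule, the following hold.*

*(a) $V_k$ is bounded uniformly over instances. With $i=i_k$, let*
$$u_k=\frac{c}{Gp_i}\langle\tilde g_k^i,\beta_k^i-\beta^{*i}\rangle,\qquad w_k=\frac{\|\tilde g_k^i\|_{*i}^2}{Gp_i\mu_i}.$$
*If $\mathsf E_k$ averages over $(i_k,\xi_k)$ only, then*
$$V_{k+1}\le V_k-2h_ku_k+h_k^2w_k,\qquad \mathsf E_ku_k\ge V_k,\qquad \mathsf E_kw_k\le1,\qquad u_k^2\le V_kw_k.$$

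*(b) $\Lambda=\limsup_{r\to\infty}rQ(r)$.*

*Proof.* (a) The first inequality is the standard prox inequality (see the proof of [1, Lemma 2]), multiplied by $2c^2/G$. Strong convexity gives
$$\langle\mathsf E_k\tilde g_k,\beta_k-\beta^*\rangle\ge\mu_F\|\beta_k-\beta^*\|^2\ge2c\mathcal L_k.$$
This yields the second inequality. It also gives $\|\beta_k-\beta^*\|^2\le\sum_iC_i^2/\mu_F^2$, which bounds $V_k$. The third inequality follows from Assumption 1, and the fourth from $\|\beta_k^i-\beta^{*i}\|_i^2\le2p_i\mathcal L_k/\mu_i$.

(b) Put $\epsilon'=2c^2\epsilon/G$, so that $T_0=1/(\epsilon'\rho)$. Suppose that $rQ(r)<x$ for all large $r$. Taking $r=x/\rho$ and $t=\lceil r/\epsilon'\rceil$ shows that $\Lambda\le x$. Conversely, suppose that $\Lambda<x$, and take $\rho=x/r$ and $\epsilon'=r/t$. For large $r$ and then large $t$, we have $T\le xT_0=t$. Hence $Q(r)\le x/r$. ∎

### A. Random and adaptive multiples of the self-tuned stepsize

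Let $X_k$ be i.i.d. copies of a bounded positive variable $X$ with $\mathsf EX=1$. Fix $1/2<a\le A$ and $M>0$, and take $\gamma_0\le\min\{1/2,1/(2A)\}$. Consider the rule
$$\eta_k=a_kX_k\eta_k^*,\qquad a_k=\begin{cases}A&\text{if }\gamma_jw_j>M\text{ for some }j\in[k/2,k),\\ a&\text{otherwise.}\end{cases} \tag{3}$$
After an unusually large subgradient, this rule takes longer steps until the iteration count has doubled. It is open-loop when $A=a$.

**Proposition 1.** *Rule (3) satisfies*
$$\Lambda\le\|X\|_w^2\Big(a^2+\frac{A^2-a^2}{M}\Big)\Big(1+\int_0^1s^{2a-2}\max\{s,\tfrac12\}^{2(A-a)}ds\Big). \tag{4}$$
*For $A=a$, the right side equals $\|X\|_w^2\,\dfrac{2a^3}{2a-1}$.*

*Proof.* Let $\mathcal F_k$ be generated by $(i_j,\xi_j,X_j)_{j<k}$. In this proof, $K$ does not depend on the instance, $t$ or $r$. We use two elementary facts. By Bernoulli's inequality,
$$0\le1-2x\gamma_k\le(\gamma_{k+1}/\gamma_k)^{2x}\qquad\text{for }x\in\{a,A\}. \tag{5}$$
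Next, let $S_k,\lambda_k\ge0$ be adapted with $\mathsf E[S_{k+1}|\mathcal F_k]\le S_k+\lambda_k$. Optional stopping gives
$$\mathsf P\Big(\sup_{j\ge t}S_j>x\Big)\le\frac1x\Big(\mathsf ES_t+\sum_{k\ge t}\mathsf E\lambda_k\Big). \tag{6}$$

*Step 1: the martingale part.* Put $\Delta_k=2\mathsf E[h_ku_k|\mathcal F_k]-2h_ku_k$. By Lemma 1(a),
$$V_{k+1}\le(1-2a_k\gamma_k)V_k+\Delta_k+h_k^2w_k,\qquad \mathsf E[\Delta_k^2|\mathcal F_k]\le K\gamma_k^2V_k.$$
Taking expectations and using (5) and $2a>1$, we obtain $\mathsf EV_k\le K\gamma_k$. Moreover $V_k\le d_k+e_k$, where $d_0=V_0$, $e_0=0$ and
$$d_{k+1}=(1-2a_k\gamma_k)d_k+\Delta_k,\qquad e_{k+1}=(1-2a_k\gamma_k)e_k+h_k^2w_k.$$
We have $\mathsf E[d_{k+1}^2|\mathcal F_k]\le(1-2a\gamma_k)^2d_k^2+K\gamma_k^2V_k$. Since $4a>2$, it follows that $\mathsf Ed_t^2\le K/t^2$. Fix $\delta\in(0,1/4)$. Applying (6) to $d_k^2$ gives
$$\mathsf P\Big(\sup_{j\ge t}td_j>\delta r\Big)\le K/(\delta r)^2. \tag{7}$$

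*Step 2: reduction to one large term.* Put
$$b_k=\min\{1,(\gamma_t/\gamma_{k+1})^{2a}\},\qquad Y_k=tb_kh_k^2w_k.$$
By (5), iteration $k$ contributes at most $Y_k$ to $te_j$ for every $j\ge t$. Also $\mathsf E[Y_k|\mathcal F_k]\le Ktb_k\gamma_k^2$, and these deterministic bounds sum to at most $K$ over $k\ge0$. Hence, for $r\ge1$,
$$\mathsf P(Y_k>r^{2/3}\text{ for at least two indices }k)\le Kr^{-4/3}.$$
For the same reason, $\sum_kY_k\mathbf 1\{Y_k\le r^{2/3}\}$ has second moment at most $Kr^{2/3}$. It therefore exceeds $\delta r$ with probability at most $K\delta^{-2}r^{-4/3}$.

Exclude these two events and the event in (7). Then $tV_j>r$ for some $j\ge t$ implies that a single iteration $k$ contributes more than $(1-2\delta)r$ to $te_j$.

*Step 3: the large term.* Suppose that this $k$ is less than $t$. Then $t\gamma_kb_k\le t\gamma_t\gamma_k/\gamma_{k+1}\le2$, so $r/2<Y_k\le K\gamma_kw_k$. For large $r$, this forces $a_n=A$ for $k<n\le2k$. By (5), the contribution is then at most $b_k'Y_k$, where
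$$b_k'=(\gamma_{\min\{t,2k+1\}}/\gamma_{k+1})^{2(A-a)}.$$
Put $b_k'=1$ for $k\ge t$. The variable $X_k$ is independent of $(a_k,w_k)$, and $\mathsf P(X^2>x)\le\|X\|_w^2/x$. Therefore
$$\sum_k\mathsf P\big(b_k'Y_k>(1-2\delta)r\big)\le\frac{\|X\|_w^2}{(1-2\delta)r}\sum_ktb_kb_k'\gamma_k^2\,\mathsf Ea_k^2.$$

By Markov's inequality, the first case of (3) has probability at most $\sum_{k/2\le j<k}\gamma_j/M$, which is below $1/M$ for large $k$. Furthermore, dominated convergence with $s=k/t$ gives
$$\sum_ktb_kb_k'\gamma_k^2\ \longrightarrow\ 1+\int_0^1s^{2a-2}\max\{s,\tfrac12\}^{2(A-a)}ds,$$
and each fixed term of this sum tends to zero. Let $t\to\infty$, then $r\to\infty$, then $\delta\to0$, and apply Lemma 1(b). ∎

### B. A lower bound for all rules

Our examples use Euclidean norms and diagonal quadratic functions $\omega_i$, and they have $\beta^*=0$. A coordinate $x$ of block $i$ enters $\omega_i$ as $mx^2/2$. We call it *fast* if we assign it $m=\mu_i$, and *slow* if we assign it $m=\mathfrak L$.

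Multiply each coordinate by $\sqrt{c^2m/(Gp_i)}$, and multiply $f$ by $c/G$. Put
$$\kappa_i=\frac{p_i\mathfrak L}{p_1\mu_i}\ge1,\qquad \sigma_i=\frac{C_i^2}{G\mu_i},\qquad\text{so that }\sum_i\sigma_i=1.$$
Direct substitution gives the following description in the new variables, where $g$ denotes the rescaled subgradient.

- The error $V_k$ is the squared Euclidean norm of the iterate.
- An update of block $i$ subtracts $(h_k/p_i)g^i$ and applies the Euclidean projection.
- Strong convexity holds if the objective is a convex function plus a diagonal quadratic with curvature $\kappa_i$ on the fast coordinates and $p_i/p_1$ on the slow coordinates of block $i$.
- The moment condition becomes
$$\mathsf E|g^i_{\rm fast}|^2+(\mathfrak L/\mu_i)\,\mathsf E|g^i_{\rm slow}|^2\le p_i\sigma_i. \tag{8}$$

Fix $\delta\in(0,1/4)$ and a small $\nu>0$. Give block $i$ a slow vector $z^i\in\mathbb R^5$ with $|z^i|\le\nu$ and a fast coordinate $y_i\in[-\nu,\nu]$. Start from $|z^i|=\nu$ and $y_i=0$. For large $J$, let
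$$f=\sum_{i=1}^l\Big(\frac{p_i}{2p_1}|z^i+\nu\zeta|^2+\frac{\kappa_i}2y_i^2+p_iJ\tau_iy_i\Big). \tag{9}$$
Here $\zeta\sim N(0,I_5)$ and the variables $\tau_i\in\{-1,0,1\}$ are independent. Each $\tau_i$ is symmetric, with $\mathsf P(\tau_i\ne0)=(1-\delta)\sigma_i/(p_iJ^2)$.

The left side of (8) is $(1-\delta)p_i\sigma_i+O(\nu^2)$. We can therefore fix $\nu$, independently of $J$, so that (9) is an instance. The *baseline* is the same instance with all $\tau_i$ set to zero.

The next lemma shows that a rule with finite $\Lambda$ takes steps that are neither too large nor too small. Its proof is in the Appendix.

**Lemma 2.** *Run a rule with $\Lambda<\infty$ on the baseline. Fix $0<s_1<s_2$, and let the sums below range over $s_1t\le k<s_2t$.*

*(a) $\lim_{x\to\infty}\limsup_{t\to\infty}\mathsf P\big(t\sum h_k^2>x\big)=0$.*

*(b) There is a constant $K$, independent of $s_1$ and $s_2$, such that for all $x>0$,*
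$$\limsup_{t\to\infty}\mathsf P\Big(e^{-\sum h_k}>x\sqrt{s_1/s_2}\Big)\le K/x.$$

**Proposition 2.** *Every rule has $\Lambda\ge1/16$.*

*Proof.* Assume that $\Lambda<\infty$, and put $\Lambda'=\Lambda/(1-\delta)$. Let $h_k$ denote the stepsizes on the baseline. Fix an integer $R\ge2$ and numbers $s,x>0$, and let $n=\lceil st\rceil$.

Take $J=\sqrt{r/n}\;t/x$ in (9). Couple this run with the baseline by using the same seed, blocks and Gaussian variables. The two runs agree until the first sample in which some $\tau_i$ is nonzero.

Suppose that this happens at an iteration $k\in[n,Rt)$, that $\tau_{i_k}\ne0$, and that $h_k>x/t$. Then, for large $t$,
$$V_{k+1}\ge\min\{h_kJ,\nu\}^2>r/n.$$
These events are disjoint for different $k$. By independence, the $k$th has probability at least
$$\Big(1-\frac{Rt}{p_1J^2}\Big)\frac{1-\delta}{J^2}\,\mathsf P(h_k>x/t).$$
Since $t/J^2\to sx^2/r$, letting $t\to\infty$ and then $r\to\infty$ gives
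$$\limsup_{t\to\infty}\frac1t\sum_{st\le k<Rt}\mathsf P(h_k>x/t)\le\frac{\Lambda'}{sx^2}.$$

Put $N_t(x)=t^{-1}\sum_{t\le k<Rt}\mathsf P(h_k>x/t)$, so that $N_t(x)\le R$. Taking $s=1$ gives $\limsup_tN_t(x)\le\Lambda'/x^2$. Bounding the terms with $k<st$ by one also gives
$$\limsup_tN_t(x)\le\inf_{s>0}\Big(s+\frac{\Lambda'}{sx^2}\Big)=\frac{2\sqrt{\Lambda'}}x.$$
For $H\ge1$, split $(0,H)$ at $1/R$ and $1$. The reverse Fatou lemma yields
$$\limsup_t\mathsf E\sum_{t\le k<Rt}\min\{h_k,H/t\}=\limsup_t\int_0^HN_t(x)\,dx\le1+2\sqrt{\Lambda'}\ln R+\Lambda'.$$

On the other hand, $\min\{h_k,H/t\}\ge h_k-th_k^2/H$. By Lemma 2, for large $H$ and then large $t$, the sum is at least $\frac12\ln R-K$ with probability at least $1-\delta$. Here $K$ does not depend on $R$. Dividing by $\ln R$ and letting $R\to\infty$, we obtain $(1-\delta)/2\le2\sqrt{\Lambda'}$. Now let $\delta\to0$. ∎

### C. Lower bounds for open-loop rules

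An open-loop rule cannot react to a large sample, so samples drawn before time $t$ also matter. Fix an integer $R\ge2$ and a number $H\ge1$. Define
$$I_t=\{k:t/R\le k<Rt\},\qquad \hat h_k=h_k\mathbf 1\{kh_k\le H\},\qquad \mathcal G_t=\Big\{t\sum_{k\in I_t}h_k^2\le\sqrt H\Big\}.$$
On $\mathcal G_t$ we have
$$\sum_{t/R\le j<t}(h_j-\hat h_j)\le\frac tH\sum_{j\in I_t}h_j^2\le\frac1{\sqrt H}. \tag{10}$$
We measure the influence of iteration $k\in I_t$ on the iterates from time $t$ onward by
$$Z_{k,t}=\begin{cases}\mathbf 1_{\mathcal G_t}\,\hat h_k\exp\big(-\sum_{k<j<t}\hat h_j\big)&\text{if }k<t,\\ \hat h_k&\text{if }k\ge t.\end{cases}$$

**Lemma 3.** *Every open-loop rule satisfies*
$$\Lambda\ge e^{-2/\sqrt H}\limsup_{t\to\infty}\ t\sum_{k\in I_t}\|Z_{k,t}\|_w^2.$$

The example has two components. Counters store the iteration number in the iterate, which lets i.i.d. convex losses produce jumps of a time-dependent size. A convex penalty then turns each jump from a fast coordinate into a slow one, with almost no loss of length.

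*Proof. Step 1: the instance.* Fix $\delta\in(0,1)$ and $B\ge\pi/\delta$ with $B^2\ge\max_i\kappa_i$. Let $r$ be large, and let $t\to\infty$. Since $Z_{k,t}\le HR/t$, we can choose $\lambda_k\in[t^{-5/4},HR/t]$ such that
$$\lambda_k^2\,\mathsf P(Z_{k,t}>\lambda_k)\ge\|Z_{k,t}\|_w^2-t^{-5/2}. \tag{11}$$
Put $J_k=e^{2\delta+1/\sqrt H}\sqrt{r/t}\,/\lambda_k$. Then
$$\sum_{k\in I_t}J_k^{-2}\le H^2R^3/r. \tag{12}$$

For each $i$, introduce

- a fast coordinate $y_i\in[0,\nu]$ in block $i$;
- a slow coordinate $z_i\in[0,\nu]$ in block 1;
- a fast vector $q^i=(q_0^i,\dots,q_{Rt}^i)$ in block $i$, constrained by $q^i\ge0$ and $\sum_nq_n^i\le\theta$.

Choose $\theta\in(0,\nu]$ so small that the event $\mathcal C=\{\nu h_k\ge\theta\text{ for all }k<Rt\}$ has probability at least $1-1/t$. This is possible because the law of the stepsizes does not depend on the instance. Start from $y=z=0$ and $q^i=\theta\mathbf e_0$, where $\mathbf e_n$ is the $n$th unit vector.

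Write $(z,y)=\varrho(\cos\phi,\sin\phi)$ on the nonnegative quadrant, and let $\Gamma(\phi)=e^{B\phi}-1$. Define
$$\Phi_i(z,y)=\tfrac12(z^2+\kappa_iy^2)+\tfrac12\varrho^2\Gamma(\phi)^2.$$
The function $\varrho\Gamma(\phi)$ is convex on the quadrant because $\Gamma+\Gamma''\ge0$. It is nonnegative, so its square is convex too. With $q^i_{Rt+1}=0$, put
$$f_0=\sum_i\Big(\Phi_i(z_i,y_i)+\frac{\kappa_i}2|q^i|^2+\nu\max_{0\le n\le Rt}(q_n^i-q_{n+1}^i)\Big),$$
$$\ell_k(q)=\max_{n_1+\dots+n_l=k}\ \sum_iq^i_{n_i}-\big(l-\tfrac12\big)\theta.$$

For $k\in I_t$ and $1\le i\le l$, let $\xi=(k,i)$ with probability $(1-\delta)\sigma_i/(p_iJ_k^2)$. In that case let
$$f(\cdot,\xi)=f_0+p_iJ_k\max\{0,\ \nu\ell_k(q)-y_i\}.$$
With the remaining probability, let $f(\cdot,\xi)=f_0$. By (12), this is a probability distribution for large $r$. Select the zero subgradient of a hinge wherever the hinge vanishes.

All terms are convex, nonnegative and zero at the origin, and $f_0$ contains the required quadratic. If $\ell_k(q)>0$, then the maximizing indices satisfy $q^i_{n_i}>\theta/2$ for every $i$. At a feasible point this can hold for at most one $k$. Since $y_i\ge0$, the hinges of all other $k$ vanish there.

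Hence the left side of (8) is at most $(1-\delta)p_i\sigma_i+O(\nu)$, uniformly in $t$ and $r$. Fix $\nu$ small enough that (8) holds.

*Step 2: the counters.* We claim that on $\mathcal C$, up to time $Rt$, we have $q^i=\theta\mathbf e_{n_i}$, where $n_i$ is the number of past updates of block $i$.

At such a point, the gradient in $q^i$ is $\nu(\mathbf e_{n_i}-\mathbf e_{n_i+1})$ plus a nonnegative multiple of $\mathbf e_{n_i}$. An update therefore makes entry $n_i$ nonpositive and entry $n_i+1$ at least $\theta$, and leaves the others at zero. The projection is $\theta\mathbf e_{n_i+1}$, which proves the claim by induction.

Consequently $\ell_k>0$ exactly at iteration $k$. Call iteration $k$ *marked* if $\xi_k=(k,i)$ for some $i$. A hinge can act only at a marked iteration.

Let $\mathcal A_{k,i}$ be the event that $\xi_k=(k,i)$, that $i_k=i$, and that no other iteration is marked. These events are disjoint and independent of the stepsizes. By (12),
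$$\sum_i\mathsf P(\mathcal A_{k,i})\ge(1-K/r)(1-\delta)J_k^{-2}, \tag{13}$$
with $K$ independent of $r$ and $t$.

*Step 3: the effect of a jump.* Condition on $\mathcal A_{k,i}$ and on stepsizes for which $\mathcal C$ holds and $Z_{k,t}>\lambda_k$. Then $h_k=\hat h_k$, and iteration $k$ moves $(z_i,y_i)$ from the origin to $(0,h_kJ_k)$. No projection occurs, because $h_kJ_k=O(t^{-1/4})$. If $k\ge t$, this already gives $V_{k+1}>r/t$.

Let $k<t$. Then $\mathcal G_t$ holds, so $\sum_{k<j<t}h_j^2=O(1/t)$ and $\sum_{k<j<t}h_j=O(1)$. Differentiation, with $\Gamma\le\Gamma'\tan\phi$ and $\Gamma\le K\sin\phi$, gives
$$|\nabla\Phi_i|\le K\varrho,\qquad \partial_z\Phi_i\le z,\qquad \partial_y\Phi_i\le Ky.$$
For large $t$, the pair therefore stays in the quadrant, is nonzero, and has length $O(t^{-1/4})$ until time $t$. In particular, it is never projected.

Consider $\Psi=\ln\varrho-2\phi/B$. Since $\Gamma'\ge B\Gamma$ and $\Gamma\ge B\phi$,
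$$\begin{aligned}\langle\nabla\Psi,\nabla\Phi_i\rangle&=1+(\kappa_i-1)\sin^2\phi+\Gamma^2-\frac2B\big((\kappa_i-1)\sin\phi\cos\phi+\Gamma\Gamma'\big)\\&\le1+(\kappa_i-1)\phi^2-\Gamma^2\le1.\end{aligned}$$

The mean displacement of the pair at iteration $j$ is $-h_j\nabla\Phi_i$. Also $|\nabla\Psi|\le K/\varrho$ and $\|\nabla^2\Psi\|\le K/\varrho^2$. By Taylor's formula, the increment of $\Psi$ is at least $-h_j-Kh_j^2$ plus a martingale difference bounded by $Kh_j$.

Immediately after the jump, $\Psi=\ln(h_kJ_k)-\pi/B$. Chebyshev's inequality and (10) now show that, with conditional probability $1-O(1/t)$,
$$\sqrt{V_t}\ge h_kJ_k\exp\Big(-2\delta-\sum_{k<j<t}h_j\Big)\ge e^{-2\delta-1/\sqrt H}J_kZ_{k,t}>\sqrt{r/t}.$$
The error probability is uniform in $k$, $i$ and the conditioned stepsizes.

*Step 4: conclusion.* By (13) and Step 3,
$$\mathsf P\Big(\sup_{j\ge t}V_j>r/t\Big)\ge(1-K/r)(1-\delta)\sum_{k\in I_t}J_k^{-2}\big(\mathsf P(Z_{k,t}>\lambda_k)-O(1/t)\big).$$
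Substitute the definition of $J_k$, and use (11) and (12). Letting $t\to\infty$, then $r\to\infty$, then $\delta\to0$ proves the lemma. ∎

The following inequality applies to stepsizes with no monotonicity or regularity. Its proof is in the Appendix.

**Lemma 4.** *Every open-loop rule with $\Lambda<\infty$ satisfies*
$$\liminf_{R\to\infty}\ \liminf_{H\to\infty}\ \limsup_{t\to\infty}\ t\sum_{k\in I_t}(\mathsf EZ_{k,t})^2\ge\frac{27}{16}.$$

**Proposition 3.**

*(a) For $a>1/2$, the rule $\eta_k=a\eta_k^*$ has $\Lambda\ge2a^3/(2a-1)$.*

*(b) Every deterministic rule has $\Lambda\ge27/16$.*

*(c) Every open-loop rule has $\Lambda\ge27/64$.*

*Proof.* (a) We have $kh_k\le a$ and $t\sum_{I_t}h_k^2\le a^2R$, so the truncations have no effect for large $H$. Put $s=k/t$. Uniformly on $I_t$, we have $tZ_{k,t}=as^{a-1}+o(1)$ for $s<1$, and $tZ_{k,t}=a/s+o(1)$ for $s\ge1$. Lemma 3 with $H\to\infty$ and then $R\to\infty$ gives
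$$\Lambda\ge\frac{a^2}{2a-1}+a^2=\frac{2a^3}{2a-1}.$$

(b), (c) We may assume that $\Lambda<\infty$. For a deterministic rule, $\|Z_{k,t}\|_w=\mathsf EZ_{k,t}$. For any open-loop rule, $\|Z_{k,t}\|_w\ge\frac12\mathsf EZ_{k,t}$. Combine Lemmas 3 and 4. ∎

### D. The optimal constants

**Theorem 1.** *Fix any $l$, $p_i$, $\mu_i\le\mathfrak L$, $\mu_F$ and $C_i$. Define rules and $\Lambda$ as above, with the worst case taken over all instances satisfying Assumption 1. Then:*

*(a) The self-tuned rule has $\Lambda=2$.*

*(b) The minimum of $\Lambda$ over deterministic rules is $27/16$. It is attained by $\eta_k=\frac34\eta_k^*$.*

*(c) The infimum of $\Lambda$ over open-loop rules is $27/64$.*

*(d) The infimum of $\Lambda$ over all rules is $1/16$.*

*Proof.* Propositions 2 and 3 give the lower bounds. For the upper bounds in (a) and (b), apply Proposition 1 with $X=1$, taking $A=a=1$ and $A=a=3/4$, respectively.

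Next let $U$ be uniform on $(0,1)$, let $b>1$, and put
$$X=\frac{\min\{U^{-1/2},b\}}{2-1/b}.$$
Then $\mathsf EX=1$, and $\|X\|_w^2=(2-1/b)^{-2}\to1/4$ as $b\to\infty$. Taking $A=a=3/4$ gives (c). For (d), let $M\to\infty$, then $A\to\infty$, then $a\downarrow1/2$ and $b\to\infty$ in (4). ∎

**Comparison 1.** Proposition 1(d) of [1] gives the iteration count $3T_0$. The deterministic improvements above also hold without taking limits, provided that $V_0\le\gamma_0$. The initial stepsize prescribed in [1] ensures this condition.

Indeed, let $\eta_k=a\eta_k^*$ with $1/2<a\le1$. Lemma 1(a) and induction give $\mathsf EV_t\le a^2\gamma_t/(2a-1)$. By (6),
$$\mathsf P\Big(\sup_{j\ge t}\mathcal L_j>\epsilon\Big)\le\frac{2a^3}{2a-1}\cdot\frac{G}{2c^2\epsilon t}.$$
Thus, for every $\epsilon$ and $\rho$, it suffices that $t\ge2T_0$ when $a=1$, and that $t\ge\frac{27}{16}T_0$ when $a=3/4$. The first bound is the analogue of the Hájek–Rényi inequality [5].

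**Remark 1.** The feasible sets in all our examples can be made arbitrarily small. Prescribing radii for the sets, as [1] does, therefore leaves Theorem 1 unchanged. Example (9) is quadratic with additive i.i.d. noise. Hence the order $1/(\epsilon\rho)$ in the smooth case [1, Prop. 2(d)] cannot be improved by any rule either.

## III. Concluding Remarks

We found the asymptotically optimal constants in the trajectory guarantee of [1] for deterministic, open-loop and general rules that do not see the target accuracy, the confidence level, or the current block and sample. The constants do not depend on the number of blocks, the sampling probabilities or the conditioning of the mirror maps.

The gains from randomization and feedback are proved in the limit of small $\rho$, and they come with a larger bound on the mean error. We have not determined the optimal constants for fixed $\rho$, or whether the infima in Theorem 1(c) and (d) are attained. The examples for parts (a)–(c) have dimension growing with the iteration count, so the values in a fixed dimension also remain open.

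## IV. Appendix

**Proof of Lemma 2.** Let $n=\lceil s_1t\rceil$, $N=\lceil s_2t\rceil$ and $\varepsilon=r/n$. Take $t$ large enough that $\varepsilon<\nu^2$. Let $\mathcal E_j$ be the event that $V_k\le\varepsilon$ for $n\le k\le j$. Since $\Lambda<\infty$, Lemma 1(b) gives
$$\limsup_t\mathsf P(\mathcal E_N^c)\le Q(r)\le K/r\qquad\text{for all }r>0.$$

Fix a block $i$. Write $z_k=z^i_k$ and $\alpha_k=\mathbf 1\{i_k=i\}h_k/p_1$. Then $z_{k+1}$ is the projection of
$$z_k^+=(1-\alpha_k)z_k-\alpha_k\nu\zeta_k.$$
For $k\ge n$, we have $z_{k+1}=z_k^+$ on $\mathcal E_{k+1}$. Below, $\mathsf E_\zeta$ averages over $\zeta_k$ only.

(a) Put $v_k=\alpha_k^2\nu^2/\varepsilon$. Gaussian integration gives
$$\mathsf E_\zeta e^{-|z_k^+|^2/\varepsilon}=(1+2v_k)^{-5/2}\exp\Big(-\frac{(1-\alpha_k)^2|z_k|^2}{\varepsilon(1+2v_k)}\Big).$$
Since $2\alpha_k\le v_k+\varepsilon/\nu^2$,
$$1-\frac{(1-\alpha_k)^2}{1+2v_k}\le\frac{3v_k}{1+2v_k}+\frac\varepsilon{\nu^2}\le\frac32\ln(1+2v_k)+\frac\varepsilon{\nu^2}.$$
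On $\mathcal E_k$ we have $|z_k|^2\le\varepsilon$. It follows that
$$\mathbf 1_{\mathcal E_j}\,e^{-|z_j|^2/\varepsilon}\prod_{n\le k<j}\big[(1+2v_k)e^{-\varepsilon/\nu^2}\big],\qquad j\ge n,$$
is a supermartingale whose initial value is at most one. Hence
$$\mathsf E\Big[\mathbf 1_{\mathcal E_N}\sum_{n\le k<N}2v_k\Big]\le e^{1+N\varepsilon/\nu^2}.$$
For fixed $r$, the right side is bounded in $t$. Summing over $i$ shows that $\mathsf E[\mathbf 1_{\mathcal E_N}\,t\sum h_k^2]$ is bounded in $t$. Apply Markov's inequality, and let $x\to\infty$ and then $r\to\infty$.

(b) Take $i=1$. For $m\in\mathbb R^5$ and $\sigma>0$, we use a classical inverse-moment bound:
$$\mathsf E|m+\sigma\zeta|^{-2}=\int_0^\infty\mathsf Ee^{-u|m+\sigma\zeta|^2}du=\int_0^{1/(2\sigma^2)}\sqrt{1-2\sigma^2v}\;e^{-v|m|^2}dv\le\frac1{|m|^2+\sigma^2}.$$
The substitution here is $v=u/(1+2\sigma^2u)$. Together with the Cauchy–Schwarz inequality, this gives
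$$\mathsf E_\zeta|z_k^+|^{-2}\le\frac1{(1-\alpha_k)^2|z_k|^2+\alpha_k^2\nu^2}\le|z_k|^{-2}+\nu^{-2}. \tag{14}$$
Projection adds at most $\nu^{-2}$ to the inverse squared norm. Thus $\mathsf E|z_n|^{-2}\le3n/\nu^2$.

Put $\Pi_j=\prod_{n\le k<j}(1-\alpha_k)$. By the first inequality in (14), $\mathbf 1_{\mathcal E_j}\Pi_j^2|z_j|^{-2}$ is a supermartingale. Therefore
$$\mathsf E\big[\Pi_N^2\,\mathbf 1_{\mathcal E_N}\mathbf 1\{V_N\le r/N\}\big]\le\frac{3rn}{\nu^2N}.$$
Taking $r=x$, we obtain
$$\limsup_t\mathsf P\Big(|\Pi_N|>\frac x2\sqrt{s_1/s_2}\Big)\le2Q(x)+\frac{12}{\nu^2x}\le\frac Kx.$$

By (a), $\sum h_k^2\to0$ in probability. The sum $\sum(\alpha_k-h_k)$ has conditionally centered terms and predictable variation at most $\sum h_k^2/p_1$, so it also tends to zero in probability. Consequently $\ln|\Pi_N|+\sum h_k\to0$ in probability, which proves (b). ∎

**Proof of Lemma 4.** The law of the stepsizes is the same on every instance, so Lemma 2 applies. Define
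$$\psi(s)=\tfrac34s^{-1/4}\quad(0<s\le1),\qquad \psi(s)=\tfrac34s^{-1}\quad(s\ge1).$$
This function is decreasing, and $\int_0^\infty\psi^2=27/16$. Put $\psi_k=\psi(k/t)$ and $S_t=\sum_{k\in I_t}\psi_k\,\mathsf EZ_{k,t}$. Completing squares gives
$$t\sum_{k\in I_t}(\mathsf EZ_{k,t})^2\ge2S_t-\frac{27}{16}. \tag{15}$$

Let $n=\lceil t/R\rceil$ and $P_k=\exp(-\sum_{k\le j<t}\hat h_j)$. Since $\hat h_kP_{k+1}\ge P_{k+1}-P_k$, summation by parts yields
$$\sum_{n\le k<t}\psi_kZ_{k,t}\ge\frac34+\sum_{n<k\le t}(\psi_{k-1}-\psi_k)P_k-\psi(1/R)\big(P_n+\mathbf 1_{\mathcal G_t^c}\big).$$

Write $E(R,H)=\psi(1/R)\limsup_t\mathsf E[P_n+\mathbf 1_{\mathcal G_t^c}]$. By (10),
$$P_n\le\exp\Big(1-\sum_{n\le j<t}h_j\Big)+\mathbf 1_{\mathcal G_t^c}.$$
Lemma 2(a) shows that $\limsup_t\mathsf P(\mathcal G_t^c)\to0$ as $H\to\infty$. Integrating the tail bound of Lemma 2(b) shows that $\limsup_t\mathsf E\exp(-\sum_{n\le j<t}h_j)\le KR^{-1/2}\ln R$. Hence
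$$\limsup_{H\to\infty}E(R,H)\le KR^{-1/4}\ln R. \tag{16}$$

For real $x>0$, put $m(x)=\sum_{1\le j<x}\mathsf E\hat h_j$. Jensen's inequality gives $\mathsf EP_k\ge e^{m(k)-m(t)}$. For $k\ge t$ we use $\psi_k\ge\int_{k/t}^R|\psi'|$. Together these give
$$S_t\ge\frac34+\int_{1/R}^1e^{m(st)-m(t)}|\psi'(s)|\,ds+\int_1^R\big(m(st)-m(t)\big)|\psi'(s)|\,ds-E(R,H)-o(1). \tag{17}$$

We now average over $t$ on a logarithmic scale. Since $0\le\mathsf E\hat h_j\le H/j$, we have, uniformly for $s\in[1/R,R]$,
$$\sum_{t\le N}\frac{m(st)-m(t)}t=\int_N^{sN}\frac{m(x)}x\,dx+O(1)=m(N)\ln s+O(1).$$
Choose a sequence $N\to\infty$ along which $m(N)/\ln N\to\bar a\in[0,H]$. Average (17) over $t\le N$ with weights proportional to $1/t$, and apply Jensen's inequality to the exponential. We obtain $\limsup_tS_t\ge\Theta_R(\bar a)-E(R,H)$, where
$$\Theta_R(a)=\frac34+\frac3{16}\int_{1/R}^1s^{a-5/4}ds+\frac{3a}4\int_1^R\frac{\ln s}{s^2}\,ds.$$

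As $R\to\infty$, $\Theta_R(a)$ increases to $+\infty$ if $a\le1/4$. If $a>1/4$, it increases to
$$\frac{15}{16}+\frac{3}{16(a-1/4)}+\frac34\Big(a-\frac14\Big)\ge\frac{15}{16}+\frac34=\frac{27}{16}.$$
The functions $\Theta_R$ are continuous, and $\Theta_R(a)\ge\Theta_2(a)\to\infty$ as $a\to\infty$. Compactness therefore gives $\lim_{R\to\infty}\inf_{a\ge0}\Theta_R(a)\ge27/16$. Combining this with (15) and (16) proves the lemma. ∎
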